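# Federated Combinatorial Bandits: Speedup from the Whole Population and Tight Regret–Communication Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies federated combinatorial optimization with bandit feedback, where $m'$ agents act in parallel and at most $m$ of them upload in each communication round. From any resilient offline $(\alpha-\epsilon)$-approximation algorithm with $\tilde O(\psi/\epsilon^\beta)$ queries, Fourati, Alouini and Aggarwal (2024) obtain $\alpha$-regret $\tilde O(m^{-\frac1{3+\beta}}T^{\frac{2+\beta}{3+\beta}})$, omitting the parameters of the offline algorithm. Under the same assumptions, we obtain

$$\tilde O\Big(m'^{-\frac1{3+\beta}}\,T^{\frac{2+\beta}{3+\beta}}+m^{-\frac1{2+\beta}}\,T^{\frac{1+\beta}{2+\beta}}\Big).$$

The speedup now comes from the whole population. For large populations the exponent of $T$ decreases, from $2/3$ to $1/2$ when $\beta=0$. Furthermore, for long horizons, $O(\log\log m')$ uploads of one action each give the full speedup, in place of $\tilde O(\psi T^{\beta/(\beta+1)})$ rounds. Finally, we prove upper and lower bounds for every budget of at most $T$ rounds, which match up to logarithmic factors.

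## 1. Introduction

In a combinatorial multi-armed bandit (MAB) problem with *bandit feedback*, an agent repeatedly plays a subset of arms and observes one noisy reward for the whole subset. A general approach is to simulate an offline approximation algorithm, answering its value queries with empirical means, and then commit to its output (Nie et al., 2023). The offline algorithm only needs to tolerate small errors in the answers, a property called *resilience*.

Fourati et al. (2024) extended this approach to federated learning with partial participation. In their framework, C-MA-MAB, a server broadcasts each query to $m'$ agents and averages the estimates of $m$ randomly selected ones. Let $\delta$ be the error sensitivity of the offline algorithm, and write

$$K=\delta^2\psi,\qquad E(k)=(K/k)^{\frac1{3+\beta}}\,T^{\frac{2+\beta}{3+\beta}} .$$

Their Theorem 5.3 bounds the expected $\alpha$-regret of each agent by $\tilde O(E(m))$, provided that

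$$T\ge\max\{\psi m,\ \psi m^{\frac{1+\beta}{2}}/\delta^{1+\beta}\}.\tag{1}$$

This bound does not improve as the population grows, and each query costs one communication round.

We address both limitations by separating two costs. An agent that *explores* may lose a constant reward per step. An agent that *waits* can play an earlier, coarser solution and lose only the error of that solution. We therefore run the offline algorithm at increasingly fine accuracies, with a few agents exploring while the others exploit the previous output. The exploration cost is then shared among all $m'$ agents, and the communication constraints affect only the waiting time.

**Contributions:** We replace $E(m)$ by $E(m')$ plus a term of lower order in $T$ (Theorem 5.4). We show that, for long horizons, the number of rounds needed for linear speedup depends on neither $T$ nor $\psi$ (Corollary 5.6). We then treat general communication budgets, including the regret of the agent that turns out worst off (Theorem 5.7). Finally, we prove matching lower bounds (Theorem 5.8). When $m=m'$, these show that $E(m)$ can be improved by at most logarithmic factors, so our gain in that case is in communication.

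| Result | Condition | $\alpha$-regret | Rounds |
|---|---|---|---|
| Fourati et al. (2024) | (1) | $\tilde O(E(m))$ | $\tilde O(\psi T^{\frac{\beta}{1+\beta}})$ |
| Theorem 5.4 | (1) | $\tilde O\big(E(m')+(K/m)^{\frac1{2+\beta}}T^{\frac{1+\beta}{2+\beta}}\big)$ | $\tilde O(\psi(mT/K)^{\frac{\beta}{2+\beta}})$ |
| Corollary 5.6 | $T\ge Km'^{2+\beta}$ | $\tilde O(E(m'))$ | $\lceil\log_2\log_2(4m')\rceil$ |
| Corollary 5.6 | $T\ge Km'^{3+\beta+\frac1{2+\beta}}$ | $\tilde O(E(m'))$ | $1$ |

*Table 1: Guarantees for an arbitrary resilient algorithm. The last two rows hold even for $m=1$.*

## 2. Problem Statement

Let $\Omega$ be a set of $n$ base arms and $\mathbb S\subseteq2^\Omega$ the set of actions. At each step $t\le T$, each agent $i\le m'$ plays some $S_{i,t}\in\mathbb S$. It receives an independent reward in $[0,1]$ whose distribution depends only on the action. The mean reward function $f$ is an unknown member of a known class $\mathcal F$, and $S^\star$ maximizes $f$.

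Communication rounds take place between steps. In a round, at most $m\le m'$ agents upload messages to the server. The server broadcasts to all agents before the first step and at the end of each round. Each broadcast may depend on earlier uploads, and it fixes the time and the uploaders of the next round. A protocol has *budget* $C\ge1$ if it always uses at most $C$ rounds. C-MA-MAB is a protocol of this form.

Our algorithms use uniformly random uploaders and at most one round per step. Our lower bounds also allow arbitrary selection, several rounds per step, and unlimited message size and computation.

For $\alpha\in(0,1]$, the $\alpha$-regret of agent $i$ is

$$\mathcal R_i=\sum_{t=1}^T\big(\alpha f(S^\star)-f(S_{i,t})\big).$$

Our main criterion is $\max_i\mathbb E[\mathcal R_i]$, as in Fourati et al. (2024). We also study the stricter criterion $\mathbb E[\max_i\mathcal R_i]$, under which a heavy exploration load cannot be hidden by assigning it to a random agent. Asymptotic notation hides constants depending on $\beta$, and $\tilde O$ also hides logarithmic factors. We write $a\wedge b=\min\{a,b\}$.

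## 3. Related Work

**Combinatorial Frameworks:** The closest work is Fourati et al. (2024), which generalizes the single-agent reduction of Nie et al. (2023) and leaves a lower bound open. Aggarwal (2026) applies the reduction to matroid constraints, with the same regret exponents. To our knowledge, $\tilde O(E(m))$ is the best published guarantee for general resilient algorithms.

**Combinatorial Single-Agent Examples:** Better rates are known under additional structure. Nikolaou and Terzi (2026) obtain $\sqrt T$ regret for monotone submodular rewards under a cardinality constraint. Quinn and Aggarwal (2026) obtain $T^{2/3}$ regret for problems with a feasible linearization, and horizon-independent bounds in several cases, including cardinality constraints. These methods do not apply to an arbitrary black-box algorithm.

**Multi-Agent:** Letting a leader explore while the other agents exploit is the idea behind the parsimonious exploration of Wang et al. (2020) for ordinary MAB. Yang et al. (2023) point out that such schemes burden the leader, which motivates our second criterion. Tao et al. (2019) and Karpov and Zhang (2024) study round complexity in collaborative MAB. Our few-round schedule adapts the grids used for batched bandits (Perchet et al., 2016; Gao et al., 2019). All these works can sample every arm. Here, each action worth sampling may depend on all earlier answers.

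**Lower Bounds:** Our construction combines costly informative actions, familiar from partial monitoring (Cesa-Bianchi et al., 2006), with a noisy form of pointer chasing (Nisan and Wigderson, 1993). Tracking which observations can influence a decision follows the graph-oracle view of Woodworth et al. (2018). Woodworth et al. (2021) prove a related dichotomy between minibatch and single-machine methods in convex optimization.

## 4. Explore-While-Commit Framework

### 4.1 Offline Resilient Approximation

A function $\bar f$ is a *$\xi$-controlled estimation* of $f$ if $|\bar f(S)-f(S)|\le\xi$ for all $S\in\mathbb S$. Throughout, $\beta\ge0$, $\gamma\in\{0,1\}$ and $\psi,\delta\ge1$.

**Definition 4.1** (Fourati et al., 2024). An algorithm $\mathcal A$ is *$(\alpha,\beta,\gamma,\psi,\delta)$-resilient* on $\mathcal F$ if the following holds for all $\epsilon\in(0,1)$, $\xi\ge0$ and $f\in\mathcal F$. Given any $\xi$-controlled estimation of $f$, $\mathcal A(\epsilon)$ queries at most $\psi\epsilon^{-\beta}\ln^\gamma(1/\epsilon)$ actions and outputs $\Theta\in\mathbb S$ with

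$$\mathbb E[f(\Theta)]\ge(\alpha-\epsilon)f(S^\star)-\delta\xi .$$

Put $\Lambda=\log_2(2T)$ and $\psi_+=(3+\beta)\Lambda^{1+\gamma}\psi$. For $\epsilon\in[1/T,1)$, define

$$N(\epsilon)=\lfloor\psi\Lambda^\gamma\epsilon^{-\beta}\rfloor,\qquad r(\epsilon)=\lfloor(3+\beta)\Lambda\delta^2\epsilon^{-2}\rfloor,\qquad W(\epsilon)=N(\epsilon)r(\epsilon).$$

Then $N(\epsilon)$ bounds the number of queries, and

$$N(\epsilon)\le\frac{\psi_+\epsilon^{-\beta}}{3\Lambda},\qquad W(\epsilon)\le\delta^2\psi_+\epsilon^{-2-\beta}.\tag{2}$$

To *simulate* $\mathcal A(\epsilon)$, we answer each new query with the mean of a fixed number, at least $r(\epsilon)$, of fresh rewards. A repeated query receives its earlier answer. If no valid output is produced within $N(\epsilon)$ queries, we output an arbitrary action.

### 4.2 Offline-to-Online Multi-Agent Framework

Algorithm 1 simulates $\mathcal A(\epsilon_j)$ in phase $j$. We write $N_j,r_j,W_j$ for $N(\epsilon_j),r(\epsilon_j),W(\epsilon_j)$. The integer $g_j\geq1$ controls how much the phase communicates.

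> **Algorithm 1: Federated Explore-While-Commit (F-EWC)**
>
> **Input:** $\mathcal A$, accuracies $\epsilon_1>\dots>\epsilon_J$, integers $g_1,\dots,g_J$, and a mode.
>
> Let $\Theta_0$ be any action and $\epsilon_0=1$. Draw a uniformly random order of the agents, and assign duties by cycling through it.
>
> **For** $j=1,\dots,J$:
>
> 1. Every agent that is not on duty plays $\Theta_{j-1}$.
> 2. *Team mode.* The server simulates $\mathcal A(\epsilon_j)$. Set $P_j=\min\{m',mg_j,r_j\}$ and $h_j=\lceil r_j/P_j\rceil$. The phase has $N_j$ slots of $h_j+g_j-1$ steps. In each slot, $P_j$ agents are on duty for the first $h_j$ steps and play the current query. They upload their means in groups of at most $m$, with at most one round after each of the last $g_j$ steps.
> 3. *Relay mode* (for $g_j\le W_j$). The phase has $W_j$ steps, cut into $g_j$ shifts whose lengths differ by at most one. In each shift, one agent is on duty. It continues the simulation locally, with $r_j$ plays per query, and then uploads the state of the simulation. The last agent uploads only the output.
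> 4. The server broadcasts the output $\Theta_j$.
>
> All agents play $\Theta_J$ for the remaining time.

If a simulation ends early, the agents on duty play $\Theta_{j-1}$ for the rest of the phase. Thus the length $\tau_j$ of phase $j$ is deterministic. The algorithm is cut off at step $T$.

**Remark 4.2.** Team mode with $g_j=1$ has the communication pattern of C-MA-MAB: one round per query, and one number from each selected agent. Our bounds on $\max_i\mathbb E[\mathcal R_i]$ use only the symmetry of the assignment. They therefore also hold if every team is sampled afresh, as in C-MA-MAB.

## 5. Theoretical Analysis

We bound the communication, then the error of one simulation, and then the regret.

### 5.1 Communication Analysis

Team mode uses at most $\sum_jN_jg_j$ rounds, and relay mode uses at most $\sum_jg_j$.

The *dyadic schedule* with target $\bar\epsilon\in[1/T,1/2]$ has $\epsilon_j=2^{-j}$ and $J=\lfloor\log_2(1/\bar\epsilon)\rfloor\le\Lambda$. For this schedule, we write $\epsilon=\epsilon_J\in[\bar\epsilon,2\bar\epsilon)$ and $\bar W=\delta^2\psi_+\epsilon^{-2-\beta}$.

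**Lemma 5.1.** *The dyadic schedule satisfies $W_j\le4^{j-J}\bar W$ and $\sum_jN_j\le\psi_+\epsilon^{-\beta}/3$. If $\psi_+\epsilon^{-\max\{1,\beta\}}\le T$, then also $\sum_j\epsilon_jN_j\le\epsilon T/3$.*

*Proof.* The first two claims follow from (2) and $J\le\Lambda$. For the third, use in addition that $\epsilon_j^{1-\beta}\le\epsilon^{1-\max\{1,\beta\}}$. ∎

### 5.2 Estimation Analysis

The next lemma is the standard estimate behind explore-then-commit reductions. We prove it by coupling, which avoids conditioning the random bits of $\mathcal A$ on a good event.

**Lemma 5.2.** *Let $\psi\le T$ and $\epsilon\in[1/T,1)$. The output $\Theta$ of a simulation of $\mathcal A(\epsilon)$ satisfies $\alpha f(S^\star)-\mathbb E[f(\Theta)]\le3\epsilon$.*

*Proof.* Draw an independent empirical mean $\hat f(S)$ for every action in advance, independently of the random bits of $\mathcal A$. The simulation has the law of a run on $\hat f$.

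Let $\xi=\epsilon/\delta$, and let $\bar f(S)$ be the point of $[f(S)-\xi,f(S)+\xi]$ nearest to $\hat f(S)$. Then $\bar f$ is $\xi$-controlled. Conditioning on $\bar f$ shows that a run on $\bar f$ has expected value at least $\alpha f(S^\star)-2\epsilon$.

With the same random bits, the two runs coincide unless some queried entry of $\hat f$ has error greater than $\xi$. Each newly queried entry is independent of the earlier answers. By Hoeffding's inequality and $N(\epsilon)\le2T^{2+\beta}$, the runs differ with probability at most

$$2N(\epsilon)e^{-2r(\epsilon)\xi^2}\le4T^{2+\beta}(2T)^{-(3+\beta)}\le\epsilon .$$

Since $f$ takes values in $[0,1]$, the claim follows. ∎

### 5.3 Regret Analysis

Let $H_i$ be the number of steps for which agent $i$ is on duty, and let

$$V=\sum_{j=1}^J\epsilon_{j-1}\tau_j+\epsilon_JT .$$

**Lemma 5.3.** *If $\psi\le T$, then F-EWC satisfies*

$$\mathbb E[\mathcal R_i]\le3V+\frac2{m'}\sum_jW_j,\qquad \mathbb E[\max_i\mathcal R_i]\le3V+\mathbb E[\max_iH_i].$$

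*Proof.* Let $\Theta(t)$ be the action prescribed to off-duty agents at step $t$. Then

$$\mathcal R_i\le\sum_t\big(\alpha f(S^\star)-f(\Theta(t))\big)+H_i .$$

The sum does not depend on $i$. Its expectation is at most $3V$ by Lemma 5.2, because the phase lengths are deterministic. Since $P_jh_j\le2r_j$, phase $j$ contains at most $2W_j$ duty steps in either mode. By symmetry, $\mathbb E[H_i]\le2\sum_jW_j/m'$. ∎

We can now prove the main result. In Theorems 5.4, 5.5 and 5.7, $\mathcal A$ is any $(\alpha,\beta,\gamma,\psi,\delta)$-resilient algorithm.

**Theorem 5.4.** *Suppose that (1) holds. With a suitable dyadic schedule, F-EWC in team mode with $g_j=1$ uses $\tilde O\big(\psi(mT/K)^{\beta/(2+\beta)}\big)$ rounds, and every agent has*

$$\mathbb E[\mathcal R_i]\le\tilde O\left(\Big(\frac{\delta^2\psi}{m'}\Big)^{\frac1{3+\beta}}T^{\frac{2+\beta}{3+\beta}}+\Big(\frac{\delta^2\psi}{m}\Big)^{\frac1{2+\beta}}T^{\frac{1+\beta}{2+\beta}}\right).$$

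*Proof.* Set

$$\bar\epsilon=\max\left\{\Big(\frac{\delta^2\psi_+}{m'T}\Big)^{\frac1{3+\beta}},\ \Big(\frac{\delta^2\psi_+}{mT}\Big)^{\frac1{2+\beta}},\ \Big(\frac{\psi_+}{T}\Big)^{\frac1{\max\{1,\beta\}}}\right\}.$$

We first show that $\mathbb E[\mathcal R_i]\le42\bar\epsilon T$. If $\bar\epsilon>1/2$, this holds with $J=0$. Otherwise $\psi_+\le T$ and $\bar\epsilon\ge1/T$, and we use the dyadic schedule with target $\bar\epsilon$. The three entries of the maximum give, respectively,

$$\bar W/m'\le\epsilon T,\qquad \bar W/m\le T,\qquad \psi_+\epsilon^{-\max\{1,\beta\}}\le T.$$

Here $h_j=\lceil r_j/m\rceil$, so $\tau_j\le N_j+W_j/m$. Lemma 5.1 gives $\epsilon_jW_j\le2^{j-J}\epsilon\bar W$, and hence

$$V\le2\sum_j\epsilon_jN_j+\frac2m\sum_j\epsilon_jW_j+\epsilon T\le\Big(\frac23+4+1\Big)\epsilon T\le6\epsilon T .$$

Also $\frac2{m'}\sum_jW_j\le\frac83\epsilon T$. Lemma 5.3 now gives $\mathbb E[\mathcal R_i]\le21\epsilon T\le42\bar\epsilon T$. The number of rounds is at most $\psi_+\bar\epsilon^{-\beta}$, which has the claimed order.

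It remains to show that, up to logarithms, the third entry of $\bar\epsilon$ is at most the second. Put $x=T/\psi\ge1$ and $y=m/\delta^2$. Condition (1) gives $y\le x$ and $y\le x^{2/(1+\beta)}$. Using the first inequality when $\beta\le1$ and the second when $\beta>1$, we get $xy\le x^{(2+\beta)/\max\{1,\beta\}}$. Equivalently, $x^{-1/\max\{1,\beta\}}\le(xy)^{-1/(2+\beta)}$, as required. ∎

**Remark (comparison with C-MA-MAB).** Ignoring logarithms, the ratio of this bound to $E(m)$ is

$$(m/m')^{\frac1{3+\beta}}+(E(m)/T)^{\frac1{2+\beta}} .$$

The ratio is at most $2$ whenever the earlier bound is nontrivial. It tends to zero whenever $m=o(m')$ and $E(m)=o(T)$. If $m'\ge m(mT/K)^{1/(2+\beta)}$, the second term of the theorem dominates. For $\beta=0$, the regret is then $\tilde O(\delta\sqrt{\psi T/m})$.

Relay mode needs far fewer rounds. Put $p=2+\beta$ and

$$\theta_C=\Big(\sum_{k=0}^{C+1}p^{-k}\Big)^{-1}.$$

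This sequence decreases from $\theta_0=\frac{2+\beta}{3+\beta}$ to $\theta_\infty=\frac{1+\beta}{2+\beta}$, and $\theta_C-\theta_\infty\le p^{-(C+2)}$. The next three results are proved in Appendix A.

**Theorem 5.5.** *Let $T\ge K$ and $C\ge1$. There is a protocol with at most $C$ rounds, in each of which one agent uploads one action, such that*

$$\max_i\mathbb E[\mathcal R_i]\le\tilde O\big(E(m')+K(T/K)^{\theta_C}\big).$$

**Corollary 5.6.** *If $T\ge Km'^{\,p}$, then $\lceil\log_2\log_2(4m')\rceil$ uploads of $n$ bits each suffice for regret $\tilde O(E(m'))$. If $T\ge Km'^{\,p+1+1/p}$, one such upload suffices.*

For a general budget $C$, define

$$\eta(k)=\Big(\frac{\delta^2\psi}{kT}\Big)^{\frac1{3+\beta}},\qquad \eta_{\rm relay}=\Big(\frac{\delta^2\psi}{T}\Big)^{\frac1{2+\beta}},$$

$$\eta_{\rm team}=\max\left\{\frac\psi T,\ \Big(\frac\psi C\Big)^{\frac1\beta},\ \Big(\frac{\delta^2\psi^2}{mCT}\Big)^{\frac1{2+2\beta}}\right\}.$$

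When $\beta=0$, we read $(\psi/C)^{1/\beta}$ as $0$ if $C\ge\psi$ and as $\infty$ otherwise. Here $\eta(k)$ is the regret per step when $k$ agents share the exploration, and the other two quantities are the waiting costs of the two modes. Let

$$\Phi_\psi(a,b)=T\min\Big\{1,\ \max\{\eta(a),\eta_{\rm relay}\},\ \max\{\eta(b),\eta_{\rm team}\}\Big\}.$$

**Theorem 5.7.** *Let $2\Lambda\le C\le T$. For each of the following bounds, F-EWC can be tuned to achieve it with budget $C$:*

$$\max_i\mathbb E[\mathcal R_i]\le O\big(\Lambda\,\Phi_{\psi_+}(m',m')\big),$$

$$\mathbb E[\max_i\mathcal R_i]\le O\big(\Lambda\,\Phi_{\psi_+}(m'\wedge C,\ m'\wedge mC)\big).$$

**Remark (the worst-off agent also gains).** Take $\beta=0$, $C=\lceil\psi_+\rceil\le T$ and $m'\ge mC$. This budget is that of C-MA-MAB up to logarithms. The second bound becomes $\tilde O\big((\delta^2/m)^{1/3}T^{2/3}+\delta\sqrt{\psi T/m}+\psi\big)$. Its leading term is smaller than $E(m)$ by a factor of $\psi^{1/3}$.

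### 5.4 Lower Bounds

Put $\ell=\lceil\log_2(16m'T/\alpha)\rceil$, $L=\lceil(8+4\beta)\ell\rceil$ and $\psi_-=\psi/(64\ell L)$. The following theorem is proved in Appendix B.

**Theorem 5.8.** *Let $\alpha\in(0,1]$, $\delta\ge4$ and $64\ell L\le\psi\le T$. There is a class $\mathcal F$ on $n=O(\ell)$ base arms that admits a deterministic $(\alpha,\beta,\gamma,\psi,\delta)$-resilient algorithm and has the following property. For every protocol with budget $C$, each inequality below holds for some $f\in\mathcal F$ with Bernoulli rewards.*

*(a) $\max_i\mathbb E[\mathcal R_i]\ge\frac\alpha{32}\Phi_{\psi_-}(m',m')$.*

*(b) $\mathbb E[\max_i\mathcal R_i]\ge\frac\alpha{32}\Phi_{\psi_-}(m'\wedge C,\ m'\wedge mC)$.*

*(c) If $C\le\psi_-$ and $T\ge K_-:=\delta^2\psi_-$, then $\max_i\mathbb E[\mathcal R_i]\ge\frac\alpha{32}K_-(T/K_-)^{\theta_C}$.*

For fixed $\alpha$, parts (a) and (b) match Theorem 5.7 up to a factor $O(\Lambda)$ and a polylogarithmic rescaling of $\psi$. Parts (a) and (c) match Theorem 5.5 for small budgets.

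**Remark (tightness of the main results).** At the budget of Theorem 5.4, both $\eta_{\rm relay}$ and the last entry of $\eta_{\rm team}$ are $\tilde\Omega((K/(mT))^{1/p})$. That theorem is therefore optimal for its budget, up to logarithms, whenever its bound is below $T$.

The first horizon condition of Corollary 5.6 is also sharp up to logarithms, since $\eta_{\rm relay}\le\eta(m')$ exactly when $T\ge Km'^{\,p}$. Sufficiently far below this threshold, a nontrivial regret of order $E(m')$ requires $\tilde\Omega(\psi\,\eta(m')^{-\beta})$ rounds, which is about one per query.

## 6. Application to Submodular Maximization

We use two resilience guarantees recorded in Fourati et al. (2024, Appendix E).

- For unconstrained nonnegative submodular maximization, RandomizedUSM is $(\frac12,0,0,4n,\frac52n)$-resilient.
- For monotone submodular maximization under a knapsack constraint, PartialEnumeration is $(1-\frac1e,0,0,O(n^5),O(q))$-resilient, where $q$ is the knapsack capacity divided by the smallest cost. This is due to Nie et al. (2023).

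Substituting them into Theorem 5.4 and Corollary 5.6 gives the following.

**Corollary 6.1.** *Under (1), unconstrained submodular maximization admits $\frac12$-regret $\tilde O(m'^{-1/3}nT^{2/3}+n^{3/2}\sqrt{T/m})$ with $\tilde O(n)$ rounds. If $T\ge25n^3m'^2$, the first term alone is achievable with $\lceil\log_2\log_2(4m')\rceil$ rounds.*

**Corollary 6.2.** *Under (1), monotone submodular maximization with a knapsack constraint admits $(1-\frac1e)$-regret $\tilde O(m'^{-1/3}q^{2/3}n^{5/3}T^{2/3}+qn^{5/2}\sqrt{T/m})$. If $T$ is at least a sufficiently large constant times $q^2n^5m'^2$, the first term alone is achievable with $\lceil\log_2\log_2(4m')\rceil$ rounds.*

For comparison, C-MA-MAB uses $O(n)$ and $\tilde O(n^5)$ rounds on these problems, and its regret scales with $m^{-1/3}$. The class in Theorem 5.8 is not submodular, so we do not claim that these two corollaries are optimal.

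## Conclusion

F-EWC turns any resilient offline algorithm into a federated bandit algorithm whose exploration cost is shared by the whole population. It improves the regret of C-MA-MAB under partial participation, and for long horizons its communication is independent of the horizon and of the number of queries. Our lower bounds show that the resulting trade-offs are optimal for black-box reductions, up to logarithmic factors. We leave open the removal of these factors and the case of rounds initiated by the agents.

## Appendix A. Regret under a Communication Budget

### A.1 Proof of Theorem 5.5

Let $K_+=\delta^2\psi_+$. If $T\le K_+$, the trivial bound $T=\tilde O(K)$ suffices, so assume $T>K_+$. We may also assume $C\le\lceil\log_2\Lambda\rceil$, because at that value $T^{\theta_C-\theta_\infty}\le2$. Put

$$B=\max\Big\{K_+(T/K_+)^{\theta_C},\ (K_+/m')^{\frac1{p+1}}T^{\frac p{p+1}}\Big\},\qquad w=B/K_+ .$$

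Then $K_+<B<T$. Define $u_0=w^{-1/p}$ and $u_j=(u_{j-1}/w)^{1/p}$. This sequence is decreasing, and

$$u_C=w^{1-1/\theta_C}\le wK_+/T=B/T.$$

Let $J\le C$ be the first index with $u_J\le B/T$, and set $\epsilon_j=\max\{u_j,B/T\}$ for $0\le j\le J$.

Every agent first simulates $\mathcal A(\epsilon_0)$ alone for $W(\epsilon_0)$ steps and uses the output as its own $\Theta_0$. The agents then run phases $1,\dots,J$ in relay mode with $g_j=1$. As in Lemma 5.3, the expected regret of an agent is bounded by the sum of the following costs.

- The initial simulation costs at most $W(\epsilon_0)\le K_+u_0^{-p}=B$.
- Waiting in phase $j$ costs at most $3\epsilon_{j-1}W_j\le3u_{j-1}K_+u_j^{-p}=3B$.
- Duty in phase $j$ costs at most $W_j/m'\le K_+(T/B)^p/m'\le B$.
- The final exploitation costs at most $3\epsilon_JT=3B$.

The total is at most $4(C+1)B$, which has the claimed order. ∎

### A.2 Proof of Corollary 5.6

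With $x=T/K$, the ratio of $Kx^{\theta_C}$ to $E(m')$ is $m'^{\frac1{p+1}}x^{\theta_C-\theta_0}$. This is nonincreasing in $x$.

At $x=m'^{\,p}$, the ratio equals $m'^{\,p(\theta_C-\theta_\infty)}\le m'^{\,2^{-C}}$, which is at most $2$ for the stated number of rounds.

For $C=1$, we have $\theta_0-\theta_1=\frac{p}{(p+1)(p^2+p+1)}$. The ratio therefore equals $1$ at $x=m'^{\,p+1+1/p}$. ∎

### A.3 Proof of Theorem 5.7

Let $(a,b)$ be the pair in the desired bound, and evaluate all the $\eta$'s at $\psi_+$. Put $\bar\epsilon=\Phi_{\psi_+}(a,b)/T$. If $\bar\epsilon>1/2$, take $J=0$. Otherwise $\psi_+\le T$ and $\bar\epsilon\ge1/T$, and we use the dyadic schedule with target $\bar\epsilon$. Let $c_j=2^{j-J-2}C$. By Lemma 5.1,

$$\sum_jc_j\le C/2,\qquad W_j/c_j\le4\cdot2^{j-J}\bar W/C.\tag{3}$$

**Case 1: $\bar\epsilon=\max\{\eta(a),\eta_{\rm relay}\}$.** Then $\bar W/a\le\epsilon T$ and $\bar W\le T$.

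Use relay mode with $g_j=\min\{W_j,\lceil c_j\rceil\}$. There are at most $C/2+J\le C$ rounds. Since $\tau_j=W_j$, we have $V\le4\epsilon\bar W+\epsilon T\le5\epsilon T$.

In phase $j$, an agent serves at most $\lceil g_j/m'\rceil$ shifts, each of length at most $2W_j/g_j$. Its duty is thus at most $2W_j/m'+2+2W_j/c_j$. Summing with (3) gives

$$\max_iH_i=O\big(J+\bar W/(m'\wedge C)\big).$$

Since $J\le\Lambda\epsilon T$, Lemma 5.3 gives the desired bound for either choice of $a$.

**Case 2: $\bar\epsilon=\max\{\eta(b),\eta_{\rm team}\}$.** Then

$$\bar W/b\le\epsilon T,\qquad \psi_+/\epsilon\le T,\qquad \psi_+\epsilon^{-\beta}\le C\le T,\qquad N_J\bar W\le mCT.\tag{4}$$

Use team mode with $g_j=\lceil c_j/N_j\rceil$. By Lemma 5.1, there are at most $\sum_j(c_j+N_j)\le C/2+C/3$ rounds. Since $r_j/g_j\le W_j/c_j$, inequality (3) gives

$$h_j\le\frac{2r_j}{P_j}\le2+\frac{2r_j}{m'}+\frac{8\cdot2^{j-J}\bar W}{mC}.$$

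Moreover, $\tau_j\le N_jh_j+c_j$ and $N_j\le N_J$. By (4) and Lemma 5.1,

$$\epsilon_j\tau_j\le2\epsilon_jN_j+\frac{2\bar W}{m'}+\frac{8\epsilon N_J\bar W}{mC}+\frac{\epsilon C}4=O(\epsilon T).$$

Hence $V=O(\Lambda\epsilon T)$.

In phase $j$, an agent is on duty for at most $\lceil N_jP_j/m'\rceil h_j\le2W_j/m'+h_j$ steps. Therefore

$$\max_iH_i=O\big(J+\bar W/(m'\wedge mC)\big),$$

and Lemma 5.3 completes the proof. ∎

## Appendix B. Lower Bound Analysis

The hard instance has one chain of hidden keys for each accuracy scale. Knowing a key gives noisy access to the next one, and the last key identifies a good action.

### B.1 The Reward Class

For $1\le s\le\ell$, put

$$\Delta_s=2^{-s-1},\quad \xi_s=\frac{2\alpha\Delta_s}{\delta},\quad D_s=\lceil16\psi_-\Delta_s^{-\beta}\rceil,\quad \rho_s=\frac{\delta^2}{16\Delta_s^2},\quad U_s=D_s\rho_s .$$

Set $\Delta_{\ell+1}=0$, and note that $\xi_s\le\alpha/8$.

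A function in $\mathcal F$ is specified by *keys* $x_{s,j}\in\{\pm1\}^L$, for $1\le s\le\ell$ and $1\le j\le D_s$, and by a further string $x_*\in\{\pm1\}^L$. The initial keys $x_{s,0}$ are fixed to be all ones.

The actions are a default action and the tuples $(s,j,u,v)$, $(s,u)$ and $(*,u)$, where $1\le s\le \ell$, $1\le j\le D_s$, $u\in\{\pm1\}^L$ and $1\le v\le L$. Their means are as follows.

- The *probes of link $(s,j)$* are the actions $(s,j,x_{s,j-1},v)$. They have mean $\alpha/2+\xi_s\,x_{s,j}(v)$.
- *Prize $s$* is the action $(s,x_{s,D_s})$, and prize $0$ is the default action. For $0\le s\le\ell$, prize $s$ has mean $\alpha(1-\Delta_{s+1})$.
- The *jackpot* $(*,x_*)$ has mean $1$, so $f(S^\star)=1$.
- Every other action has mean $\alpha/2$.

An action *uses* the key $x_{s,j}$ if it is a probe of link $(s,j+1)$ or, when $j=D_s$, if it is prize $s$.

The number of non-initial keys is

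$$\sum_sD_s\le32\ell\psi_-2^{(\ell+1)\beta}\le2^{(1+2\beta)\ell}.$$

There are thus $2^{O(\ell)}$ actions, which we identify with distinct subsets of $O(\ell)$ base arms.

Each probe has regret at least $\alpha/4$. For $s\ge1$, every action other than the jackpot and the prizes of index at least $s$ has regret at least $\alpha\Delta_s$.

**Lemma B.1.** *The class $\mathcal F$ admits a deterministic $(\alpha,\beta,\gamma,\psi,\delta)$-resilient algorithm.*

*Proof.* For every $s$ with $\Delta_s>\epsilon$, the algorithm follows chain $s$. Given its guess $u$ for $x_{s,j-1}$, it guesses $x_{s,j}(v)$ to be the sign of $\bar f(s,j,u,v)-\alpha/2$, breaking ties arbitrarily. It then queries the candidate $(s,u)$ given by its last guess. The default action is also a candidate, with its known value as its estimate. The algorithm outputs a candidate with the largest estimate.

The number of queries is at most

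$$\sum_{s:\Delta_s>\epsilon}(LD_s+1)\le2L\ell\cdot32\psi_-\epsilon^{-\beta}=\psi\epsilon^{-\beta}.$$

There are no queries if $\epsilon\ge1/4$, and $\ln(1/\epsilon)>1$ otherwise. The query bound therefore holds for both values of $\gamma$.

Let $\sigma$ be the largest $s\in\{1,\dots,\ell\}$ with $\Delta_s>\epsilon$ and $\xi_s>\xi$, or $0$ if there is none. Chain $\sigma$ is decoded correctly if $\sigma\ge1$, so prize $\sigma$ is always a candidate. By maximality, either $\Delta_{\sigma+1}\le\epsilon$ or $\alpha\Delta_{\sigma+1}=\delta\xi_{\sigma+1}/2\le\delta\xi/2$. Since $\delta\ge4$,

$$f(\Theta)\ge\alpha-\alpha\Delta_{\sigma+1}-2\xi\ge\alpha-\epsilon-\delta\xi.\qquad∎$$

### B.2 The Good Event

Fix a protocol, and draw $x_*$ and all non-initial keys independently and uniformly. It suffices to bound the regret on average over this draw.

A *play* is a pair $(i,t)$, together with its action $S_{i,t}$. Its *past* consists of the plays $(i',t')$ with $t'<t$ such that either $i'=i$, or $i'$ uploads in a round held after step $t'$ and before step $t$. This relation is transitive.

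Let $\mathcal E$ be the event that both of the following hold:

- The jackpot is never played.
- For all $s$ and all $j\ge1$, every play that uses $x_{s,j}$ has in its past at least $\rho_s$ plays of probes of link $(s,j)$.

**Lemma B.2.** *$\mathbb P(\mathcal E)\ge1-\alpha/(16T)$.*

*Proof.* Fix a play $(i,t)$ and a key $x=x_{s,j}$ with $j\ge1$. Call this pair *bad* if the play uses $x$, no play in its past uses $x$, and its past contains fewer than $\rho_s$ probes of link $(s,j)$.

If some play violates the second condition of $\mathcal E$, take an earliest play using the same key among that play and its past. By transitivity, this gives a bad pair. It thus suffices to bound the probability of each bad pair.

Condition on the random bits of the protocol, on $x_*$, and on all keys other than $x$. The action $S_{i,t}$ can be computed by a sequential procedure that draws exactly the rewards of its past. The procedure goes through the rounds in order, and the latest broadcast gives the time and the uploaders of the next round.

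- If that round precedes step $t$, the procedure simulates each uploader up to that time and computes the next broadcast. This is possible because an agent's actions depend only on its own rewards and on earlier broadcasts.
- Otherwise, or if no round remains, it simulates agent $i$ through step $t-1$ and outputs the string $u$ in $S_{i,t}$, if there is one.

When the pair is bad, the procedure draws no reward from an action that uses $x$. The probability of a bad pair is therefore unchanged if we reset the means of those actions to $\alpha/2$. After this change, the environment depends on $x$ only through the $L$ probes of link $(s,j)$, whose identities are fixed by the conditioning. Stop the procedure without output just before its number of such probes would become at least $\rho_s$. A bad pair implies that the stopped procedure outputs $u=x$.

Let $Q_x$ be the law of its transcript, and let $Q_0$ be the law when these probes also have mean $\alpha/2$. Under $Q_0$, each probe multiplies the squared likelihood ratio by $1+\chi$ in conditional expectation, where

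$$\chi=\frac{\xi_s^2}{\frac\alpha2(1-\frac\alpha2)}\le\frac{4\xi_s^2}{\alpha}\le\frac1{\rho_s}.$$

Other plays leave the ratio unchanged. Hence $\mathbb E_{Q_0}[(dQ_x/dQ_0)^2]\le(1+\chi)^{\rho_s}\le e$. By Cauchy–Schwarz, $Q_x(u=x)\le\sqrt{e\,Q_0(u=x)}$. Since $Q_0$ does not depend on $x$, averaging over $x$ and applying Jensen's inequality bounds the probability of a bad pair by $2^{1-L/2}$.

There are at most $2^\ell$ plays and $2^{(1+2\beta)\ell}$ keys. So some pair is bad with probability at most $2^{(2+2\beta)\ell+1-L/2}\le2^{1-2\ell}$.

Until the jackpot is first played, the interaction coincides with one in which its mean is $\alpha/2$. That interaction is independent of $x_*$. The jackpot is therefore played with probability at most $m'T2^{-L}\le2^{-7\ell}$. The two failure probabilities sum to at most $2^{-\ell}\le\alpha/(16T)$. ∎

On $\mathcal E$, every play has nonnegative regret. Moreover, $\mathcal R_i\ge\alpha/4$, since an agent's first play has an empty past and so is not a prize of positive index. Off $\mathcal E$, we have $\mathcal R_i\ge-T$. Consequently, if $X$ is the average or the maximum of the $\mathcal R_i$, and $B_0$ is a constant, then

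$$X\ge B_0\text{ on }\mathcal E\quad\Longrightarrow\quad\mathbb E[X]\ge\tfrac{15}{16}\max\{B_0,\tfrac\alpha4\}-\tfrac\alpha{16}\ge B_0/2.\tag{5}$$

The rest of the proof is deterministic.

### B.3 Progress along a Chain under the Good Event

The rounds divide the steps into at most $C+1$ *epochs*. Fix a chain $s$, and write $D,\rho,U$ for $D_s,\rho_s,U_s$. Let $t_j$ be the first step at which any agent uses $x_{s,j}$, or $\infty$ if there is none. On $\mathcal E$, we have $t_{j-1}<t_j$ whenever $t_j$ is finite.

**Lemma B.3.** *On $\mathcal E$, the following hold.*

*(i) If prize $s$ is played, then some group of at most $m'\wedge(1+mC)$ agents plays at least $U$ probes in total.*

*(ii) If $t_j<\infty$ and $C_j$ rounds are held between steps $t_{j-1}$ and $t_j$, then $t_j-t_{j-1}\ge\rho/(1+mC_j)$. Consequently,*

$$t_D-1\ge\max\Big\{D,\ \frac{U}{2(1+m\lfloor2C/D\rfloor)}\Big\}.\tag{6}$$

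*(iii) If $j_0<j$ and an agent uses $x_{s,j}$ in the epoch that contains $t_{j_0}$, then this agent itself plays at least $(j-j_0)\rho$ probes.*

*Proof.* A probe of link $j$ uses key $j-1$. By transitivity and downward induction, the past of a play using key $j$ contains at least $\rho$ probes of each of the links $1,\dots,j$.

For (i), this past involves only the agent itself and at most $mC$ uploaders.

For (ii), consider a play using key $j$ at step $t_j$. The probes of link $j$ in its past occur at steps $t_{j-1},\dots,t_j-1$. They are made by that agent or by an uploader of one of the $C_j$ rounds, which gives the first claim. If $t_D<\infty$, then $\sum_jC_j\le C$, so at least $D/2$ indices have $C_j\le\lfloor2C/D\rfloor$. This and the strict increase of the $t_j$ give (6).

For (iii), all probes of the links $j_0+1,\dots,j$ occur at step $t_{j_0}$ or later. Within its own epoch, the past of a play contains only plays of the same agent. ∎

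We also need to choose scales. For every $\eta\in[1/T,1]$, there is an $s$ with $\eta/4\le\Delta_s\le\eta$. Every chain of index at least $s$ then satisfies

$$D\ge16\psi_-\eta^{-\beta},\qquad U\ge\delta^2\psi_-\eta^{-2-\beta}.\tag{7}$$

### B.4 Proof of Theorem 5.8(a) and (b)

For part (a), let $X$ be the average of the $\mathcal R_i$ and let $(a,b)=(m',m')$. For part (b), let $X$ be their maximum and let $(a,b)=(m'\wedge C,\ m'\wedge mC)$. Evaluate all the $\eta$'s at $\psi_-$, and put $\eta=\Phi_{\psi_-}(a,b)/T$. By (5), it suffices to show that $X\ge\alpha\eta T/16$ on $\mathcal E$.

Suppose first that $\eta\le\psi_-/T$. By (6), no prize of positive index is played in the first $T\wedge D_1$ steps. Hence $X\ge\alpha\eta T/4$.

Now let $\eta>\psi_-/T$, and choose $s$ as in (7). If no prize of index at least $s$ is played in the first $\lceil T/2\rceil$ steps, then $X\ge\alpha\eta T/8$. We may therefore fix a chain that satisfies (7) and has

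$$t_D-1<T/2.\tag{8}$$

**Case 1: $\eta\le\eta(b)$.** By (7), $U\ge b\eta T$. Lemma B.3(i) gives $X\ge\frac\alpha4\cdot\frac U{2b}\ge\alpha\eta T/8$.

**Case 2: $\eta>\eta(b)$.** The definition of $\Phi$ gives $\eta\le\eta_{\rm team}$.

We claim that $4C\le D$. Suppose not. Then $C>\psi_-\eta^{-\beta}$ by (7), so $\eta$ exceeds the first two entries of $\eta_{\rm team}$ and is at most the third. With (7), this gives $DU\ge16mCT$. Also $1+m\lfloor2C/D\rfloor\le6mC/D$. Thus (6) yields $t_D-1\ge DU/(12mC)>T$, contradicting (8).

Since $4C\le D$, inequalities (6) and (8) give $U<T$. By (7), $\eta>\eta_{\rm relay}$, and so the definition of $\Phi$ gives $\eta\le\eta(a)$. Together with $\eta>\eta(b)$, this forces $a<b$. We are therefore in part (b), with $a=C$, and (7) gives $U\ge C\eta T$.

Some epoch contains at least $(D+1)/(C+1)\ge D/(2C)$ of the times $t_0,\dots,t_D$. By Lemma B.3(iii), one agent plays at least

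$$\Big(\frac D{2C}-1\Big)\rho\ge\frac U{4C}\ge\frac{\eta T}4$$

probes. Hence $X\ge\alpha\eta T/16$. ∎

### B.5 Proof of Theorem 5.8(c)

Work on $\mathcal E$. Since $C\le\psi_-$, every chain has $D\ge16C$. At most $C$ of the intervals between consecutive times $t_j$ contain a round. Lemma B.3(ii) therefore gives

$$t_{\lfloor D/2\rfloor}>(\lfloor D/2\rfloor-C)\rho\ge U/4.\tag{9}$$

Fix an agent $i$, and put $B=16\mathcal R_i/\alpha$. We show that $B\ge K_-(T/K_-)^{\theta_C}$. This is clear if $B\ge T$, so assume $B<T$.

By (6), every chain has $t_D-1\ge U/2\ge K_-/2$. Thus $\mathcal R_i\ge\alpha K_-/8$, and in particular $B\ge K_-$.

Let $0=y_0\le y_1\le\dots\le y_{C+1}=T$ be the endpoints of the epochs, allowing empty epochs. Put $z_k=\max\{B,4y_k\}$. Fix $0\le k\le C$, and let $\eta=(K_-/z_k)^{1/p}$. This lies in $[1/T,1]$, because $16\le K_-\le z_k\le4T$. Choose $s$ as in (7).

Every chain of index at least $s$ has $U\ge z_k$, so $t_{\lfloor D/2\rfloor}>y_k$ by (9). In particular, none of their prizes is played by step $y_k$. If agent $i$ played one during the epoch $(y_k,y_{k+1}]$, then Lemma B.3(iii) would give

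$$\mathcal R_i\ge\frac\alpha4\cdot\frac U2\ge\frac{\alpha B}8=2\mathcal R_i,$$

which is impossible because $\mathcal R_i>0$.

It follows that $\mathcal R_i\ge\alpha\Delta_sy_{k+1}\ge\alpha\eta\,y_{k+1}/4$, that is, $4y_{k+1}\le B/\eta$. Since also $B\le B/\eta$,

$$\frac{z_{k+1}}{K_-}\le\frac B{K_-}\Big(\frac{z_k}{K_-}\Big)^{1/p}.$$

Starting from $z_0=B$ and iterating, we obtain

$$\frac T{K_-}\le\frac{z_{C+1}}{K_-}\le\Big(\frac B{K_-}\Big)^{1+p^{-1}+\dots+p^{-(C+1)}}=\Big(\frac B{K_-}\Big)^{1/\theta_C}.$$

Thus every agent has $\mathcal R_i\ge\frac\alpha{16}K_-(T/K_-)^{\theta_C}$ on $\mathcal E$. Applying (5) to the average regret completes the proof. ∎
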